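# Social-Aware Privacy-Preserving Data Collection without Backward Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the two-stage data collection game of Liao, Chen, and Huang. In Stage I, a data collector chooses a set of reporters and a noise variance for a sum query. In Stage II, the reporters add noise of their own. The known proof that greedy reporter selection is optimal solves Stage II for every reporter set, optimizes the collector's noise, and then compares the sets. We show that the first two steps are unnecessary: one incentive constraint of one reporter bounds the collector's utility, and a dominant-strategy outcome attains the bound.

We work in the original model, with convex privacy loss, well-defined noise thresholds, and a collector whose benefit is nondecreasing in the reporter set and who finds reporters' noise costlier than her own. The optimality proof needs no assumption against ties. The same lemma gives short proofs of the optimal noise level and, when the largest threshold belongs to a single reporter, of the unique equilibrium.

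## 1 INTRODUCTION

When personal data are correlated, publishing a sum reveals information about people who never contributed to it. A reporter who cares about those people may distort his report. The collector can prevent this by adding noise herself or by leaving him out, and both options have a cost. (As in [1], a reporter is "he" and the collector is "she".)

Liao et al. [1] modeled this trade-off as a Stackelberg game and solved it in three theorems. The first determines the reporters' equilibrium, and the second the collector's best noise level for a fixed reporter set. The third, which builds on both and solves the whole game, says that a greedy algorithm selects an optimal set.

This route computes the equilibrium after every choice of the collector, although nearly all of those choices are then discarded. It raises two questions: *(1) How much must we know about the reporters' behavior to certify the collector's optimum? (2) Does the same information also give the other two theorems?*

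Our results are as follows. They hold in the model of Section 3, and the theorems are numbered as in [1].

- *A one-reporter lemma.* If a single reporter is best responding, then the total noise is at least his threshold, both in the current reporter set and in every larger one (Lemma 1).
- *Optimal selection without solving Stage II.* If the collector's benefit is nondecreasing in the reporter set, the lemma proves the greedy algorithm optimal in one chain of inequalities (Theorem 3). The proof uses neither of the other theorems and allows ties.
- *The equilibrium and the optimal noise.* When the largest threshold belongs to a single reporter, existence and uniqueness of the equilibrium follow from one equivalence (Theorem 1). The optimal noise level follows without any equilibrium formula (Theorem 2).

Section 2 reviews earlier work, and Section 3 states the model. Sections 4 and 5 treat the reporters and the collector. Section 6 compares the proofs, and Section 7 concludes.

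## 2 RELATED WORK

The model, the algorithm, and the three theorems are due to Liao et al. [1], who built on the Gaussian correlation model of Yang et al. [3]. They also observed that thresholds rise when reporters are removed. We did not have access to the journal version [2], so our comparisons refer to [1].

Stage II is a game of voluntary contribution to a public good, the good being noise. Bergstrom et al. [4] gave the classical analysis of such games, and Cornes and Hartley [5] studied them through the total contribution. Varian [6] showed that when reliability depends on total effort, the agent with the highest benefit-cost ratio supplies all of it. Theorem 1 is an instance of this free-riding phenomenon, and our proof of it is a short arrangement of the classical reasoning.

Greedy deletion under a monotone score goes back to Mullat [7] and to Matula and Beck [8]. Sozio and Gionis [9] applied it to community search, and Eppstein [10] gave a general formulation. We borrow from this literature the device of examining the first deleted member of a competing set. It appears, for example, in complementary form in the proof of Theorem 4.1 of Kempner and Levit [11].

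These deletion results concern an explicitly given set function, so applying them here would first require eliminating the game. Our proof differs in applying the device directly to a reporter's incentive constraint. We use none of the cited theorems.

## 3 SYSTEM MODEL

In this section, we restate the model of [1] in terms of the total noise variance.

### 3.1 Problem Setting

Let $\mathcal T$ be a pool of $T$ individuals with data $x_i$, and let $1\le M_{\min}\le T$. The collector chooses a reporter set $\mathcal M\subseteq\mathcal T$ with $|\mathcal M|\ge M_{\min}$ and a variance $\sigma_g^2\in[0,\infty)$. We call such a choice *feasible*. Each reporter $j\in\mathcal M$ then chooses a variance $\sigma_j^2\in[0,\infty)$.

The published result is $\sum_{j\in\mathcal M}x_j$ plus independent Gaussian noises with these variances. The total noise variance is

$$t=\sigma_g^2+\sum_{j\in\mathcal M}\sigma_j^2. \tag{1}$$

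We exclude infinite variances, which give everyone utility $-\infty$.

### 3.2 Privacy Loss

The privacy loss of individual $i\in\mathcal T$ is $h(c_i(\mathcal M)+t)$. The function $h$ is positive, decreasing, convex, and differentiable on an interval containing $[0,\infty)$, and

$$c_i(\mathcal M)=\sum_{m\in\mathcal M\setminus\{i\}}\operatorname{Var}(x_m\mid x_i).$$

The summands, written $1/a_{mi}$ in [1], are nonnegative. Hence

$$0\le c_i(\mathcal M)\le c_i(\mathcal S)\qquad\text{whenever }\mathcal M\subseteq\mathcal S. \tag{2}$$

This is all we use about the data. Section 8.1 shows that (2) also holds if $c_i(\mathcal M)$ is replaced by the exact conditional variance of the sum.

### 3.3 Utility Functions

Let $s_{ji}\ge0$ be the weight that $j$ gives to the privacy of $i$. Let $r_d>0$ and $r_g>r_a>0$ be the unit costs of noise. The utilities of reporter $j$ and of the collector are

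$$U_j=B_j(\mathcal M)-r_d\,t-\sum_{i\in\mathcal T}s_{ji}\,h\big(c_i(\mathcal M)+t\big), \tag{3}$$

$$U_g=B_g(\mathcal M)-r_a\sigma_g^2-r_g\sum_{j\in\mathcal M}\sigma_j^2\;\le\;B_g(\mathcal M)-r_a\,t, \tag{4}$$

where $B_j$ and $B_g$ are the benefits of a noiseless analysis. The inequality in (4) is strict unless every reporter is *truthful*, i.e., chooses $\sigma_j^2=0$.

### 3.4 Stackelberg Game Formulation

- **Stage I:** the collector makes a feasible choice $(\mathcal M,\sigma_g^2)$ to maximize $U_g$.
- **Stage II:** the reporters play a pure Nash equilibrium (NE), i.e., each $\sigma_j^2$ maximizes $U_j$ given the other variances.

Reporter $j$'s marginal utility of noise is

$$D_j(\mathcal M,t)=-r_d-\sum_{i\in\mathcal T}s_{ji}\,h'\big(c_i(\mathcal M)+t\big). \tag{5}$$

His *threshold* $\beta_j(\mathcal M)$ is the zero of $D_j(\mathcal M,\cdot)$. This is definition (14) of [1], and as there, the zero is taken to exist and be unique. We write

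$$b(\mathcal M)=\max\Big\{0,\ \max_{j\in\mathcal M}\beta_j(\mathcal M)\Big\},\qquad V(\mathcal M)=B_g(\mathcal M)-r_a\,b(\mathcal M). \tag{6}$$

## 4 STAGE II: EQUILIBRIUM OF THE DATA REPORTERS

We prove the key lemma in Section 4.1 and derive the equilibrium in Section 4.2. A reader interested only in Theorem 3 can go from Section 4.1 directly to Section 5.2.

### 4.1 Best Response Analysis

Since $h'$ is nondecreasing and (2) holds, $D_j(\mathcal M,t)$ does not increase when $t$ or $\mathcal M$ grows. In particular, $U_j$ is strictly increasing in $t$ up to $\beta_j(\mathcal M)$ and strictly decreasing from there on.

**Lemma 1.** *Fix a feasible choice $(\mathcal M,\sigma_g^2)$.*

*(a) If $\sigma_g^2\ge b(\mathcal M)$, then truthful reporting is strictly dominant for every reporter. It is therefore the unique NE.*

*(b) If reporter $k\in\mathcal M$ is best responding at a profile with total variance $t$, then $t\ge\beta_k(\mathcal S)$ for every $\mathcal S$ with $\mathcal M\subseteq\mathcal S\subseteq\mathcal T$.*

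*Proof.* (a) Every profile has $t\ge\sigma_g^2\ge\beta_j(\mathcal M)$, and $U_j$ is strictly decreasing on this range.

(b) Reporter $k$ is free to add more noise, so $D_k(\mathcal M,t)\le0$. Hence $D_k(\mathcal S,t)\le D_k(\mathcal M,t)\le0$, which means $t\ge\beta_k(\mathcal S)$. ∎

Part (a) contains Corollary 1 of [1], and it shows that the collector obtains $V(\mathcal M)$ by choosing $\sigma_g^2=b(\mathcal M)$. Part (b) asks nothing of the reporters other than $k$.

### 4.2 Nash Equilibrium Analysis

The following assumption from [1] is needed only for Theorem 1.

**Assumption 1.** *Exactly one reporter $\hat k\in\mathcal M$ has the largest threshold $\beta_j(\mathcal M)$.*

**Theorem 1.** *Under Assumption 1, Stage II has a unique NE, namely*

$$\sigma_{\hat k}^{2*}=\max\{0,\ \beta_{\hat k}(\mathcal M)-\sigma_g^2\},\qquad \sigma_j^{2*}=0\quad(j\ne\hat k). \tag{7}$$

*Proof.* Consider any profile at which $\hat k$ is best responding. By Lemma 1(b), $t\ge\beta_{\hat k}(\mathcal M)>\beta_j(\mathcal M)$ for every $j\ne\hat k$. Such a reporter $j$ loses by raising $t$ and gains by lowering it slightly, so he is best responding if and only if $\sigma_j^2=0$.

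Thus a profile is an NE if and only if the others are truthful and $\hat k$ best responds to them. He then chooses $t$ from $[\sigma_g^2,\infty)$, and his unique best choice is $\max\{\sigma_g^2,\beta_{\hat k}(\mathcal M)\}$. This is (7). ∎

Without Assumption 1, profile (7) is still an NE for any maximizer $\hat k$, but there may be others. For example, two reporters with the same social weights always have the same threshold. If it is the largest one and exceeds $\sigma_g^2$, they can divide the missing variance between them in any way.

## 5 STAGE I: OPTIMAL STRATEGY OF THE DATA COLLECTOR

We treat a fixed reporter set in Section 5.1 and the full problem in Section 5.2. Both results bound the collector's utility at every NE, so it does not matter which NE the reporters play.

### 5.1 Optimal Noise for a Fixed Reporter Set

**Theorem 2.** *For a fixed reporter set $\mathcal M$, the collector's unique optimal variance is $\sigma_g^{2*}=b(\mathcal M)$, and it gives her utility $V(\mathcal M)$.*

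*Proof.* This choice yields $V(\mathcal M)$ by Lemma 1(a). At any NE after any choice of $\sigma_g^2$, Lemma 1(b) and $t\ge0$ give $t\ge b(\mathcal M)$. Hence $U_g\le V(\mathcal M)$ by (4). Equality requires truthful reports and $t=b(\mathcal M)$, so it requires $\sigma_g^2=b(\mathcal M)$. ∎

In [1], the optimum is written as $\beta_{\hat k}$. This equals $b(\mathcal M)$ whenever it is a legitimate variance. The positive part in (6) also covers negative thresholds, which occur for $h(v)=e^{-v}$ when $r_d$ is large.

### 5.2 Optimal Data Reporter Selection

As in [1], we assume that additional reporters do not reduce the collector's benefit.

**Assumption 2.** *$B_g(\mathcal M)\le B_g(\mathcal S)$ whenever $\mathcal M\subseteq\mathcal S$.*

> **Algorithm 1: Greedy reporter selection [1]**
>
> 1. Set $\mathcal S\leftarrow\mathcal T$.
> 2. While $|\mathcal S|\ge M_{\min}$: record $\mathcal S$, then delete from $\mathcal S$ a member $k$ with the largest $\beta_k(\mathcal S)$.
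> 3. Return a recorded set $\mathcal M^*$ with the largest value of $V$.

Ties may be broken arbitrarily. The recorded sets are those examined in [1]. We have added only the last deletion, which does not affect the output.

**Theorem 3.** *Under Assumption 2, the choice $(\mathcal M^*,b(\mathcal M^*))$ is optimal for the collector. It makes truthful reporting strictly dominant and gives her $V(\mathcal M^*)$, and no feasible choice gives her more at any NE.*

*Proof.* By Lemma 1(a), only the last claim needs proof. Take a feasible choice $(\mathcal M,\sigma_g^2)$ and an NE with total variance $t$.

The algorithm ends with fewer than $M_{\min}$ individuals, so it deletes some member of $\mathcal M$. Let $k$ be the first such member, and let $\mathcal S$ be the recorded set from which he is deleted. Then $\mathcal M\subseteq\mathcal S$, and $k$ has the largest threshold in $\mathcal S$. Lemma 1(b) and $t\ge0$ therefore give $t\ge b(\mathcal S)$. By (4) and Assumption 2,

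$$U_g\;\le\;B_g(\mathcal M)-r_a\,t\;\le\;B_g(\mathcal S)-r_a\,b(\mathcal S)\;=\;V(\mathcal S)\;\le\;V(\mathcal M^*).\qquad∎$$

In words, a competing plan must tolerate enough noise to satisfy reporter $k$. That much noise already satisfies everyone in $\mathcal S$, a set that contains $\mathcal M$ and that the algorithm has examined.

## 6 COMPARISON OF THE PROOFS

The table lists the steps on which Theorem 3 rests in [1], together with their counterparts in our proof of that theorem.

| Step in [1] | Counterpart here |
|---|---|
| Derive the best response functions | Not needed |
| Verify the candidate NE for arbitrary $(\mathcal M,\sigma_g^2)$ | Only the dominance statement, Lemma 1(a) |
| Exclude three classes of other profiles, using Assumption 1 | Not needed |
| Substitute the NE and maximize a two-piece function of $\sigma_g^2$ | Not needed |
| Compare the roots of two implicit equations | $D_k(\mathcal S,t)\le D_k(\mathcal M,t)\le0$ |
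| Iterate a rule about which removals can help | Examine one deletion |

One could also shorten [1] by inserting the standard free-riding and greedy deletion arguments of Section 2. The resulting proof would still solve Stage II and optimize $\sigma_g^2$ for every set before comparing sets. Ours omits both steps and never determines who adds noise in a competing plan, or how much. For this reason it applies unchanged when ties produce a continuum of equilibria.

For Theorem 1 taken alone, the gain is more modest. One equivalence replaces the verification and the three-case uniqueness argument of [1], but the underlying idea is classical.

## 7 CONCLUSION

We proved the three theorems of Liao et al. from one elementary lemma, under their assumptions. The optimality of greedy selection depends only on two facts about the reporters. Enough noise from the collector makes all of them truthful, and the first reporter that the algorithm deletes from a competing set must not want more noise. A natural next question is whether a similar argument applies to queries in which the noise variances do not simply add.

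## 8 APPENDIX

### 8.1 The Exact Conditional Variance

This appendix is not needed for the game as defined in [1]. Proposition 1 of that paper identifies $c_i(\mathcal M)+t$ with the variance of the published result given $x_i$, but this omits the covariances between reporters. We show that the omission does not affect the three theorems.

In the Gaussian correlation model, the density of the other data given $x_i$ is proportional to $\exp(-\mathbf x^{\top}L\mathbf x/2)$. Here $L$ is the Laplacian of a graph on $\mathcal T$ with nonnegative weights $w_{mn}$. The graph must be connected for this density to be normalizable.

**Proposition 1.** *In this model, $\tilde c_i(\mathcal M)=\operatorname{Var}\big(\sum_{m\in\mathcal M}x_m\mid x_i\big)$ satisfies (2). Hence Theorems 1–3 hold, under the same assumptions, with $\tilde c_i$ in place of $c_i$.*

*Proof.* Let $A$ be $L$ without row and column $i$. Put $u_m=x_m-x_i$ and $\mathbf u=(u_m)_{m\ne i}$. Then

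$$\mathbf x^{\top}L\mathbf x=\sum_{m<n}w_{mn}(u_m-u_n)^2=\mathbf u^{\top}A\mathbf u.$$

Since $u_i=0$ and the graph is connected, $A$ is positive definite. The conditional covariance matrix is therefore $A^{-1}$, and

$$\tilde c_i(\mathcal M)=\sum_{m,n\in\mathcal M\setminus\{i\}}(A^{-1})_{mn}.$$

It remains to check the classical fact that $A^{-1}$ has nonnegative entries. Write a column of $A^{-1}$ as $\mathbf p-\mathbf q$, where $\mathbf p,\mathbf q\ge0$ have disjoint supports. The vector $A(\mathbf p-\mathbf q)$ is nonnegative, and the off-diagonal entries of $A$ are nonpositive. Thus

$$0\le\mathbf q^{\top}A(\mathbf p-\mathbf q)\le-\mathbf q^{\top}A\mathbf q,$$

which forces $\mathbf q=0$. ∎

The two quantities can differ. On the path $1-2-3$ with unit weights and $i=1$, we have $A^{-1}=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Hence $c_1(\{2,3\})=3$, whereas $\tilde c_1(\{2,3\})=5$.

## REFERENCES

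[1] G. Liao, X. Chen, and J. Huang. Social-aware privacy-preserving correlated data collection. *Proc. ACM MobiHoc*, 2018.

[2] G. Liao, X. Chen, and J. Huang. Social-aware privacy-preserving mechanism for correlated data. *IEEE/ACM Transactions on Networking*, 2020.

[3] B. Yang, I. Sato, and H. Nakagawa. Bayesian differential privacy on correlated data. *Proc. ACM SIGMOD*, 2015.

[4] T. Bergstrom, L. Blume, and H. Varian. On the private provision of public goods. *Journal of Public Economics* 29:25–49, 1986.

[5] R. Cornes and R. Hartley. Weak links, good shots and other public good games: Building on BBV. *Journal of Public Economics* 91:1684–1707, 2007.

[6] H. R. Varian. System reliability and free riding. In *Economics of Information Security*, L. J. Camp and S. Lewis, eds., 2004.

[7] J. Mullat. Extremal subsystems of monotone systems I, II. *Automation and Remote Control* 37:758–766 and 1286–1294, 1976.

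[8] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM* 30(3):417–427, 1983.

[9] M. Sozio and A. Gionis. The community-search problem and how to plan a successful cocktail party. *Proc. ACM KDD*, 2010.

[10] D. Eppstein. Decremental greedy polygons and polyhedra without sharp angles. arXiv:2507.04538, 2025.

[11] Y. Kempner and V. E. Levit. Correspondence between two antimatroid algorithmic characterizations. arXiv:math/0307013, 2003.
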